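# Total Collapse in Gaussian PDE Solvers: Optimal Centers and Exact Error Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where an optimal fixed-variance Gaussian network places its centers when the solution of the PDE is narrower than the neurons. We answer this on the line for finite Gaussian mixtures whose components are no wider than the neurons and whose narrowest component is unique and strictly narrower than them.

At every sufficiently large width, the optimal configuration has **all of its centers at one point**. This point converges to the peak of the narrowest component, whatever the amplitudes and positions of the others. The optimal state is therefore a Hermite–Galerkin approximation. The result holds for the elliptic energy, for the $L^2$ residual, and in every Sobolev norm of nonnegative integer order. We also determine the optimal error asymptotically, including its constant.

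For the $L^2$ error, a mixture of $N$ components allows at most $2N-1$ distinct optimal centers at any width. In particular, a single narrow Gaussian produces total collapse at every width.

## 1. Introduction

### 1.1. Problem formulation and main results

Consider the equation $-u''+u=f$ on $\mathbb R$ and the realization classes
$$
\mathcal M_P=\Big\{\sum_{j=1}^Pw_jG(\cdot-x_j):w_j,x_j\in\mathbb R\Big\},
\qquad G=G_1,\qquad G_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}.
$$

Collisions of centers play two roles in Zuazua's study of this model [12]. A collision of two neurons exhibits the *coercivity gap*: the states converge while the weights diverge. A collision of all the neurons reproduces a Hermite expansion and so proves an upper bound for the approximation error.

The second construction looks wasteful. Centers are trained so that they can adapt to the solution, and sending them all to one point gives up this freedom. This leads to our question.

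> Can the collision of all the neurons be the optimal use of a network, for one fixed right-hand side and at every large width?

It can, and the data that force it are elementary. Let
$$
u=\sum_{i=1}^NA_iG_{t_i}(\cdot-b_i),\qquad A_i\ne0,\quad 0<t_i\le1,\quad \min_it_i<1,
\tag{1.1}
$$
where the pairs $(t_i,b_i)$ are distinct. We call $u$ a *narrow mixture*. Its narrowest component is unique if, after relabeling,
$$
t:=t_1<t_i\qquad(i\ge2).
\tag{1.2}
$$
Targets satisfying (1.1)–(1.2) are dense in $H^1$, since they include every finite network plus an arbitrarily small nonzero multiple of $G_{1/2}$.

We prove three results.

1. **Total collapse** (Theorem 5.1). Assume (1.2) and fix an integer $m\ge0$. For all large $P$, every best $H^m$ approximation from the closure of $\mathcal M_P$ has a single center of multiplicity $P$. That center tends to $b_1$.

2. **The exact error** (Theorem 5.1). Under the same assumptions,
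$$
\inf_{v\in\mathcal M_P}\|u-v\|_{H^m}\sim
|A_1|\sqrt{\frac{1-t}{4\pi t}}\;
\frac{P^{m/2-1/4}}{(1+t)^m}
\left(\frac{1-t}{1+t}\right)^{P/2}.
\tag{1.3}
$$

3. **A bound at every width** (Theorem 3.2). For the $L^2$ error and any narrow mixture, every locally optimal configuration has at most $2N-1$ distinct centers.

For example, let $u=G(\cdot-10)+G(\cdot+10)+\epsilon G_{1/2}$ with $\epsilon\neq0$. Two neurons represent the first two terms exactly. Nevertheless, a sufficiently wide optimal configuration has no center near either of them. All its centers coincide near the origin.

### 1.2. Literature review

Fernández [5, Theorem 3.2] identified the closure of $\mathcal M_P$ on the line, and proved nonattainment on open sets of targets near a state with one double center [5, Theorem 3.3]. The closest result to ours is due to Fernández and Zuazua [6, Theorem 2.5]. They start from a solution in the closure of $\mathcal M_P$, with $P$ minimal, and perturb the load slightly in a generic direction. Each cluster then either persists or sheds one center.

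These theorems on collisions are local: the width is fixed, and the target is close to a state that already contains the collision. Here the target is fixed, the width is arbitrarily large, and all real configurations compete. Neurons merging during training are studied in [10]. Coalescing complex Gaussians are used to approximate squeezed states in [9].

Several ingredients are classical. Completion by derivatives and the additional zero at an optimal free node belong to the theory of $\gamma$-polynomials [3, 4]. Our zero count uses the variation-diminishing property of the Gaussian [8], together with the device of inserting components in order of decreasing variance, as in Kalai, Moitra, and Valiant [7]. We also use the Bargmann transform [1].

There is an older analogue in rational approximation of the exponential, where requiring the poles to be real makes a single repeated pole optimal; see Nørsett and Wolfbrandt [11] and Borwein [2]. Our $L^2$ theorem is in that tradition. The energy norm needs a further argument, because its Gram kernel $(1-\partial^2)G_2$ changes sign and does not diminish variation.

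### 1.3. Structure of the paper

Section 2 describes configurations and their optimality conditions. Section 3 treats the $L^2$ error. Section 4 measures the cost of spreading the centers, and Section 5 deduces exact collapse. Section 6 discusses limitations. The appendix constructs the test functions used in the lower bounds.

## 2. The Gaussian model and its configurations

### 2.1. Energy and residual losses

All states are real-valued. For $m\in\mathbb Z$, set
$$
\|v\|_m^2=\frac1{2\pi}\int_{\mathbb R}(1+\xi^2)^m|\widehat v(\xi)|^2\,d\xi .
$$
We write $(\cdot,\cdot)_m$ for the scalar product and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. If $f=-u''+u$ and $J(v)=\frac12\|v\|_1^2-\langle f,v\rangle$, then
$$
J(v)-J(u)=\tfrac12\|v-u\|_1^2,\qquad \|-v''+v-f\|_0=\|v-u\|_2 .
$$
Thus $m=1$ is the Ritz method and $m=2$ is minimization of the $L^2$ residual. From now on, $m\ge0$.

### 2.2. Compactness and optimality

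A *configuration* is a vector $X=(x_1,\dots,x_P)\in\mathbb R^P$. Its *sites* are its distinct entries $y_1,\dots,y_k$, with multiplicities $n_1,\dots,n_k$. Define
$$
V_X=\operatorname{span}\{G^{(l)}(\cdot-y_i):1\le i\le k,\ 0\le l<n_i\}
=\ker\prod_{j=1}^P(2\partial+x-x_j),
\tag{2.1}
$$
and let $d_m(u,X)$ be the $H^m$ distance from $u$ to $V_X$. We extend these definitions to $X\in[-\infty,\infty]^P$ by discarding infinite entries.

**Lemma 2.1 (Compactness).** *If $X^n\to X$ in $[-\infty,\infty]^P$, $v_n\in V_{X^n}$, and $v_n\rightharpoonup v$ in $H^m$, then $v\in V_X$. Consequently, $d_m(u,\cdot)$ is lower semicontinuous and*
$$
\delta_{P,m}:=\inf_{v\in\mathcal M_P}\|u-v\|_m=\min_{X\in\mathbb R^P}d_m(u,X).
$$

*Proof.* Divide the $j$th factor in (2.1) by $(1+x_j^2)^{1/2}$. Its coefficients extend continuously to $x_j=\pm\infty$, where it becomes $\mp1$. The differential equation for $v_n$ therefore passes to the limit in distributions. This proves the first assertion and lower semicontinuity.

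A minimum exists on the compact cube, and replacing infinite entries by finite ones cannot increase the distance. Finally, $\mathcal M_P\subset\bigcup_XV_X$, and finite differences give $V_X\subset\overline{\mathcal M_P}$. ∎

A narrow mixture belongs to no $V_X$, since $\widehat u/\widehat G$ is not polynomially bounded.

**Lemma 2.2 (One additional zero at each site).** *Let $X\in\mathbb R^P$ be a local minimizer of $d_m(u,\cdot)$ with $u\notin V_X$, and let $v$ be the $H^m$ projection of $u$ onto $V_X$. Then the coefficient of $G^{(n_i-1)}(\cdot-y_i)$ in $v$ is nonzero for every $i$. Moreover,*
$$
R(y)=(u-v,G(\cdot-y))_m
$$
*vanishes to order at least $n_i+1$ at $y_i$.*

*Proof.* The function $R$ is analytic. It is not identically zero, because $u\ne v$ and $\widehat G$ never vanishes. Orthogonality gives $R^{(l)}(y_i)=0$ for $l<n_i$.

Suppose the top coefficient at $y_i$ is zero. Move one copy of $y_i$ to a nearby point $y$. The new space still contains $v$, so local minimality makes $v$ the projection onto that space too. Hence $R(y)=0$ for all nearby $y$, a contradiction.

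Now translate the entire block $\sum_{l<n_i}a_l\,\partial_y^lG(\cdot-y)|_{y=y_i}$ of $v$. Differentiating the squared error gives $\sum_la_lR^{(l+1)}(y_i)=0$. Since $a_{n_i-1}\ne0$, we obtain $R^{(n_i)}(y_i)=0$. ∎

### 2.3. Hermite coordinates

Let $\sum_n\mathrm{He}_n(x)z^n/n!=e^{xz-z^2/2}$. The functions
$$
h_n(x)=(2\pi)^{-1/4}(n!)^{-1/2}\,\mathrm{He}_n(x)e^{-x^2/4}
$$
form an orthonormal basis of $L^2$, and $V_{(y,\dots,y)}=\operatorname{span}\{h_n(\cdot-y):n<P\}$. They satisfy
$$
2h_n'=\sqrt n\,h_{n-1}-\sqrt{n+1}\,h_{n+1},\qquad
xh_n=\sqrt n\,h_{n-1}+\sqrt{n+1}\,h_{n+1}.
\tag{2.2}
$$
The Bargmann transform is the entire function
$$
\mathcal B\phi(z)=\sum_n\langle\phi,h_n\rangle\frac{z^n}{\sqrt{n!}}
=e^{z^2/2}\int\phi(x)h_0(x-2z)\,dx .
$$
It turns $2\partial$ into $\partial_z-z$. A function $\phi$ annihilates $V_X$ in the $L^2$ pairing exactly when $\mathcal B\phi$ vanishes at the points $x_j/2$, with multiplicity.

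For $0<t\le1$ and $c\in\mathbb R$, put
$$
\tau=\frac{1-t}{1+t},\qquad\rho=\sqrt\tau,\qquad
\kappa=(2\pi)^{-1/4}(1+t)^{-1/2},\qquad\beta=(1+\tau)c.
$$
The identity $G*G_t=G_{1+t}$ gives
$$
\mathcal B[G_t(\cdot+2c)](z)=\kappa e^{-(1+\tau)c^2/2}e^{-\beta z-\tau z^2/2}.
\tag{2.3}
$$
Differentiating (2.3), we see that the coefficients $g_n=\langle G_t(\cdot+2c),h_n\rangle$ obey
$$
\sqrt{n+1}\,g_{n+1}=-\beta g_n-\tau\sqrt n\,g_{n-1}.
\tag{2.4}
$$
For $t<1$, the generating function of $\mathrm{He}_n$ also gives
$$
g_n=(2\pi)^{1/4}\kappa\,\rho^n e^{(1-\tau^2)c^2/(4\tau)}h_n(-\beta/\rho).
\tag{2.5}
$$
Finally, if $F=\mathcal B\phi$ is a polynomial, then $\langle\phi,g\rangle=[(\mathcal Bg)(\partial_z)F](0)$. With $Z$ a standard normal variable, (2.3) therefore yields
$$
\langle\phi,G_t(\cdot+2c)\rangle
=\kappa e^{-(1+\tau)c^2/2}\,\mathbb E\,F(-\beta+i\rho Z).
\tag{2.6}
$$

## 3. Collapse at every width in $L^2$

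By Lemma 2.2, an optimal configuration with $k$ sites requires $P+k$ zeros. A narrow mixture cannot supply many more than $P$.

**Lemma 3.1 (Zero count).** *Let $u$ be a narrow mixture, $X\in\mathbb R^P$, and $v\in V_X$. Then $G*(u-v)$ has at most $P+2N-1$ real zeros, counted with multiplicity.*

*Proof.* By Rolle's theorem, applying $\partial-a$ with $a$ real lowers the number of real zeros by at most one. This has two consequences.

First, a nonzero exponential polynomial with real exponents and at most $n$ coefficients has at most $n-1$ real zeros.

Second, suppose that $q$ is a real-rooted polynomial and that $q\mu$ is a nonzero nonnegative measure. Then $G_h*\mu$ has at most $\deg q$ real zeros. Indeed, up to a positive factor and a dilation, it equals $L(y)=\int e^{xy-x^2/(4h)}\,d\mu(x)$, and $q(\partial)L>0$.

Write $v=G*\Lambda$, with $\Lambda$ a distribution supported at the sites. For $s<1$, let
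$$
R_s=\sum_{t_i>s}A_iG_{t_i-s}(\cdot-b_i)-G_{1-s}*\Lambda,
\qquad N_s=\#\{i:t_i>s\}.
$$
List the distinct values $t_i<1$ in decreasing order as $s_1>\dots>s_{r-1}$, and set $s_r=-1$. We claim that $R_{s_l}$ either vanishes identically or has at most $P-1+2N_{s_l}$ zeros.

For $l=1$, this follows from the bound for exponential polynomials. For the next step,
$$
R_{s_{l+1}}=G_{s_l-s_{l+1}}*\mu,\qquad
\mu=R_{s_l}\,dx+\sum_{t_i=s_l}A_i\delta_{b_i}.
$$
If $R_{s_l}\equiv0$, the bound for exponential polynomials applies again. Otherwise, take
$$
q(x)=\pm\prod_a(x-a)\prod_{t_i=s_l}(x-b_i)^2,
$$
where $a$ runs over the sign changes of $R_{s_l}$. For the appropriate sign, $q\mu$ is nonzero and nonnegative. Since $\deg q\le P-1+2N_{s_{l+1}}$, the claim follows. To conclude, note that $R_{-1}=G*(u-v)\not\equiv0$. ∎

**Theorem 3.2 (Boundedly many sites).** *Let $u$ be a narrow mixture and $P\ge1$.*

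*(a) Every local minimizer of $d_0(u,\cdot)$ on $\mathbb R^P$ has at most $2N-1$ sites.*

*(b) If $u=G_t$ with $t<1$, every local minimizer is $(y,\dots,y)$ for some $y$ satisfying $\mathrm{He}_P\big(y/\sqrt{1-t^2}\big)=0$.*

*(c) Every critical point of the parameter loss $\|u-\sum_jw_jG(\cdot-x_j)\|_0^2$ realizes an element of $\mathcal M_{2N-1}$.*

*Proof.* For $m=0$ we have $R=G*(u-v)$. Lemmas 2.2 and 3.1 give $P+k\le P+2N-1$, which proves (a).

In (b) there is consequently one site, $y=2c$. The function $h_P(\cdot-y)$ is orthogonal to $v$, and to $u-v$ by Lemma 2.2. Thus $g_P=0$. Apply (2.5), noting that $\beta/\rho=y/\sqrt{1-t^2}$.

In (c), suppose the realized state has $k\ge1$ distinct centers of nonzero total weight. Both $R$ and $R'$ vanish at these centers. Lemma 3.1 at width $k$ gives $2k\le k+2N-1$. ∎

**Remark 3.3 (Narrowness is needed).** Let $u=G_t$ with $t>1$, and let $P$ be even. For a configuration with the single site $y$, we have $R=G_2*(G_{t-1}-\Lambda)$. Multiplication by $(x-y)^P$ annihilates $\Lambda$ and leaves a nonnegative density, so $R$ has at most $P$ zeros. By Lemma 2.2, no totally collapsed configuration is even locally optimal in $L^2$.

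## 4. The cost of spreading the centers

We now assume (1.2) and normalize $A_1=1$, $b_1=0$. The constants $\tau,\rho,\kappa$ refer to $t=t_1$. We measure the dispersion of a configuration by
$$
S(X)=\sum_{j=1}^P\min\Big\{\frac{x_j^2}{4P},1\Big\}.
$$
Set
$$
\varepsilon_P=\kappa\Big(\frac2{\pi P}\Big)^{1/4}\rho^P,\qquad
\lambda_P=\Big(\frac{(1+\tau)\sqrt P}{2}\Big)^m\varepsilon_P,\qquad
\Delta_P=\lambda_P\sqrt{\frac\tau{1-\tau^2}} .
$$
Then $\Delta_P$ is the right-hand side of (1.3).

When $N=1$, we allow $t$ throughout this section to depend on $P$ and converge to a limit in $(0,1)$. The constants $\gamma$ and $K$ below then depend on that limit, and the proofs are unchanged. This is used in Proposition 4.4.

### 4.1. Concentrated configurations

Let $\|\cdot\|_{\mathbb T}$ be the normalized $L^2$ norm on the unit circle. Let $\mathbb H$ be the Hardy space of power series with real, square-summable coefficients. We use the following fact twice:
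$$
\text{the real polynomials divisible by }(1-\zeta^2)^m\text{ are dense in }\mathbb H.
\tag{4.1}
$$
Indeed, the coefficient sequence of a vector orthogonal to them is polynomial on each parity class. Being square-summable, it is zero.

The functional $\varphi\mapsto\operatorname{Re}(e^{i\theta}\varphi(i\rho))$ on $\mathbb H$ is represented by
$$
\chi_\theta(\zeta)=\frac{\cos\theta-\rho\zeta\sin\theta}{1+\tau\zeta^2},
\qquad
\|\chi_\theta\|_{\mathbb T}^2=\frac{\cos^2\theta+\tau\sin^2\theta}{1-\tau^2}\ge\frac\tau{1-\tau^2}.
\tag{4.2}
$$
For $p=\sum p_n\zeta^n$, define
$$
W[p]=\sum_np_n\sqrt{\omega_n}\,h_n,\qquad\omega_n=\frac{n!\,P^{P-n}}{P!}\ge1 .
$$
Equivalently, $\mathcal BW[p](z)=\sqrt{P^P/P!}\;p(z/\sqrt P)$.

**Lemma 4.1 (Test functions).** *There is $\gamma=\gamma(t)>0$ with the following property. Consider configurations $X\in\mathbb R^P$, along any sequence $P\to\infty$, with $S(X)=O(\log P)$. Along a subsequence, there are*

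- *shifts $c=c_P$ and numbers $\Gamma_P\ge e^{\gamma S(X)}$,*
- *real polynomials $T=T_P$ vanishing, with multiplicity, at $s_j=(x_j/2-c)/\sqrt P$,*
- *a phase $\theta$,*

*such that, for every fixed real polynomial $\psi$,*
$$
\langle W[T\psi],u(\cdot+2c)\rangle
=\varepsilon_P\Gamma_P\big(\operatorname{Re}(e^{i\theta}\psi(i\rho))+o(1)\big).
\tag{4.3}
$$
*If $(1-\zeta^2)^{2m}$ divides $\psi$, then also*
$$
\|W[T\psi]\|_{-m}\le\Big(\frac2{\sqrt P}\Big)^m
\Big(\big\|\psi/(1-\zeta^2)^m\big\|_{\mathbb T}+o(1)\Big).
\tag{4.4}
$$
*If $S(X)\to0$, then eventually $2c$ is the mean of the $x_j$ and $\deg T=P$. In that case, $\max_j|s_j|\to0$, $\Gamma_P\to1$, and $|T|\to1$ uniformly on $\mathbb T$.*

The proof is in Appendix A. It matters that $\gamma$ does not depend on the constant in $S(X)=O(\log P)$.

**Corollary 4.2 (Lower bound).** *If $S(X)=O(\log P)$, then*
$$
d_m(u,X)\ge(1-o(1))\,e^{\gamma S(X)}\Delta_P .
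$$

*Proof.* It suffices to argue along the subsequences supplied by Lemma 4.1. Let $\varphi$ be a real polynomial divisible by $(1-\zeta^2)^m$, with $\|\varphi\|_{\mathbb T}=1$, and set
$$
\phi=(\sqrt P/2)^m\,W[T(1-\zeta^2)^m\varphi].
\tag{4.5}
$$
This function annihilates the translated space $V_{X-2c}$, and
$$
\|\phi\|_{-m}\le1+o(1),\qquad
\langle\phi,u(\cdot+2c)\rangle=\lambda_P\Gamma_P\big((\varphi,\chi_\theta)_{\mathbb T}+o(1)\big).
\tag{4.6}
$$
The pairing is at most $\|\phi\|_{-m}\,d_m(u,X)$. By (4.1), we may let $\varphi$ approach $\chi_\theta/\|\chi_\theta\|_{\mathbb T}$. The result follows from (4.2). ∎

### 4.2. Approximation at a single site

**Proposition 4.3 (Upper bound).** *One has $\delta_{P,m}\le(1+o(1))\Delta_P$.*

*Proof.* Choose $c=c_P$ so that $\beta/\rho$ is a zero of $\mathrm{He}_P$ nearest to the origin. Then $c=O(P^{-1/2})$ and $g_P=0$. Take $X=(2c,\dots,2c)$.

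Fix $\rho'<\rho$ with $(\rho')^2>(1-t_i)/(1+t_i)$ for all $i\ge2$. By (2.4), the Hermite coefficients of these components about $2c$ are $O((\rho')^n)$, uniformly in $P$. By (2.2), their $H^m$ truncation errors are $O(P^{m/2}(\rho')^P)=o(\Delta_P)$. We may therefore assume $u=G_t$.

Apply Lemma 4.1. Here $T$ is a multiple of $\zeta^P$, so (4.3) with $\psi=\zeta^l$ shows that, along a subsequence, $g_{P+l}/\varepsilon_P$ tends to the $l$th coefficient of some $\chi_\theta$. Since $g_P=0$, we have $\cos\theta=0$, and equality holds in (4.2). Moreover, (2.4) gives
$$
|g_{P+l}|\le C\varepsilon_P\tilde\rho^{\,l}\qquad(l\ge0)
$$
for any fixed $\tilde\rho\in(\rho,1)$ and all large $P$.

Fix a finite sum $E=\sum_{l\ge1}E_l\zeta^{-l}$ with real coefficients. The function
$$
e=\sum_{n\ge P}g_nh_n+\varepsilon_P\sum_{l\ge1}E_lh_{P-l}
$$
differs from $G_t(\cdot+2c)$ by an element of $\operatorname{span}\{h_n:n<P\}$. Hence $d_m(u,X)\le\|e\|_m$. By (2.2) and dominated convergence,
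$$
\frac{\|e\|_m}{\varepsilon_P(\sqrt P/2)^m}
\longrightarrow\big\|(1-\zeta^{-2})^m(\chi_\theta+E)\big\|_{\mathbb T}.
$$
Each coefficient of $\chi_\theta$ of index at least two is $-\tau$ times the one two places earlier. The nonnegative powers inside the last norm therefore sum to $(1+\tau)^m\chi_\theta$. By (4.1) in the variable $1/\zeta$, the negative powers can be made arbitrarily small by the choice of $E$. ∎

### 4.3. Dispersed configurations

Corollary 4.2 covers only a small part of the configuration space. Theorem 3.2 controls the rest: the minimum over the dispersed configurations occurs either on the boundary of that set or at a configuration with few sites.

**Proposition 4.4 (Global localization).** *For every $M>0$ there is $K>0$ such that, for all large $P$,*
$$
S(X)\ge K\log P\quad\Longrightarrow\quad d_0(u,X)\ge P^M\rho^P.
$$

*Proof.* By Lemma 2.1, $d_0(u,\cdot)$ has a minimizer $X$ on the closed subset $\{S\ge K\log P\}$ of $[-\infty,\infty]^P$. We may take $X$ finite: replacing an infinite entry by $2\sqrt P$ preserves $S$ and cannot increase the distance. It suffices to prove the bound for this $X$.

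If $S(X)=K\log P$, Corollary 4.2 gives the bound as soon as $\gamma K>M+1$. Otherwise, $X$ is an unconstrained local minimizer, and we distinguish two cases.

*One component.* By Theorem 3.2(b), $X=(2c,\dots,2c)$ and $\eta=\beta/\rho$ is a zero of $h_P$. Also $c^2\ge S(X)>K\log P$.

The zeros of $h_P$ lie in $[-2\sqrt P,2\sqrt P]$. On this interval,
$$
h_P''+qh_P=0,\qquad q=P+\tfrac12-\tfrac{x^2}4\ge\tfrac12 .
$$
The function $h_P^2+(h_P')^2/q$ has derivative $-q'(h_P')^2/q^2$, so it is nondecreasing in $|x|$. Its value at zero is of order $P^{-1/2}$, by (2.2) and the formula $h_{2n}(0)^2=(2\pi)^{-1/2}\binom{2n}n4^{-n}$.

At $\eta$, (2.2) gives $h_P'(\eta)=-\sqrt{P+1}\,h_{P+1}(\eta)$. Hence $|h_{P+1}(\eta)|\ge C^{-1}P^{-3/4}$. By (2.5),
$$
d_0(u,X)\ge|g_{P+1}|\ge C^{-1}\rho^P\,P^{K(1-\tau^2)/(4\tau)-3/4}.
$$
For large $K$, this proves the proposition when $N=1$, including when $t$ varies with $P$.

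*Several components.* By Theorem 3.2(a), $X$ has at most $2N-1$ sites. Let
$$
L_i=\partial+\frac{x-b_i}{2t_i}.
$$
On a polynomial multiple of $G_{t_i}(\cdot-b_i)$, this operator differentiates the polynomial. On a polynomial multiple of any Gaussian, it raises the degree by at most one. For $i\ge2$, it raises the degree of a nonzero polynomial multiple of $G_t$ by exactly one, by (1.2).

Sufficiently high powers of $L_2,\dots,L_N$ therefore remove the other components one after another and leave $pG_t$ with $p\ne0$. Applying $L_1^{\deg p}$ and normalizing, we obtain an operator $L$ with $Lu=G_t$. It consists of $\ell$ first-order factors, with $\ell$ independent of $P$.

Consequently, $LV_X\subset V_{X'}$, where $X'$ contains $X$ and $\ell$ additional copies of each site. Pad $X'$ to have $P'=P+\ell(2N-1)$ entries.

Put $r=1-1/P$ and define $Uh_n=r^nh_n$, so that $\mathcal BU\phi(z)=\mathcal B\phi(rz)$. By (2.3),
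$$
UV_{X'}=V_{rX'},\qquad UG_t=\frac\kappa{\kappa'}G_{t'},
$$
where $t'$ and $\kappa'$ correspond to $\tau'=r^2\tau$. By (2.2), the matrix of $UL$ is banded, with entries $O((n+1)^{\ell/2}r^n)$. Its $L^2$ operator norm is therefore $O(P^{\ell/2})$, and
$$
d_0(G_{t'},rX')\le CP^{\ell/2}d_0(u,X).
$$
We have $t'\to t$ and $(r\rho)^{P'}\asymp\rho^P$. For large $P$, the dispersion at width $P'$ satisfies
$$
S(rX')\ge\tfrac12S(X)\ge\tfrac K3\log P'.
$$
Apply the result for one component with exponent $M+\ell/2+1$, taking $K$ large enough. ∎

## 5. Total collapse in energy and residual norms

The preceding estimates force the optimal centers to cluster. To show that they coincide, we count zeros of the optimal residual in a small complex disc, where its limit can be computed.

**Theorem 5.1 (Total collapse and exact error).** *Let $u$ satisfy (1.1)–(1.2), and let $m\ge0$ be an integer. There is $P_0=P_0(u,m)$ such that the following hold.*

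*(a) For $P\ge P_0$, every minimizer of $d_m(u,\cdot)$ on $\mathbb R^P$ is of the form $(y,\dots,y)$. The corresponding state is the $H^m$ projection of $u$ onto $\operatorname{span}\{h_n(\cdot-y):n<P\}$, and its last Hermite coefficient is nonzero.*

*(b) For any choice of these minimizers, $y\to b_1$ as $P\to\infty$.*

*(c) The optimal error satisfies (1.3).*

*Proof.* Normalize $A_1=1$, $b_1=0$, and take any sequence of optimal configurations $X$ with $P\to\infty$.

*Step 1: concentration and the error.* Proposition 4.3 gives
$$
d_0(u,X)\le\delta_{P,m}\le(1+o(1))\Delta_P .
$$
Hence $S(X)=O(\log P)$, by Proposition 4.4 with $M=m+1$. Corollary 4.2 then yields
$$
S(X)\to0,\qquad\delta_{P,m}\sim\Delta_P .
\tag{5.1}
$$
This proves (c).

*Step 2: the limit of the optimal residual.* Suppose that $X$ has at least two sites for infinitely many $P$. Among these, take a subsequence given by Lemma 4.1. Let $e$ be the error of the $H^m$ projection of $u(\cdot+2c)$ onto $V_{X-2c}$, and put
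$$
\phi^*=\frac{(1-\partial^2)^me}{\delta_{P,m}}.
$$
This is a unit vector of $H^{-m}$ that annihilates $V_{X-2c}$. Since the zeros of $T$ are exactly the $s_j$, we can write
$$
\phi^*=(\sqrt P/2)^m\,W[T\Psi_P]
$$
with $\Psi_P$ entire. Let $\chi=\chi_\theta/\|\chi_\theta\|_{\mathbb T}$. We claim that
$$
\Psi_P\longrightarrow(1-\zeta^2)^m\chi\quad\text{in }\mathbb H.
\tag{5.2}
$$

Fix $0<\eta<1$, and choose $\varphi$ in (4.5) with $\|\varphi-\chi\|_{\mathbb T}\le\eta$. Since $\phi$ annihilates $V_{X-2c}$, we obtain from (4.2), (4.6), and (5.1) that
$$
(\phi,\phi^*)_{-m}=\frac{\langle\phi,u(\cdot+2c)\rangle}{\delta_{P,m}}
\ge(\varphi,\chi)_{\mathbb T}-o(1).
$$
Thus $\|\phi-\phi^*\|_{-m}\le\eta+o(1)$.

To transfer this bound to the circle, note that (2.2) gives $\|v\|_m^2\le C\sum_n(n+1)^m\langle v,h_n\rangle^2$. By duality,
$$
\sum_n(n+1)^{-m}\omega_np_n^2\le C\|W[p]\|_{-m}^2 .
$$
Since $\omega_n\ge1$ and $\omega_{n+1}/\omega_n=(n+1)/P$, we have $\sup_n(n+1)^m/\omega_n\le CP^m$. Therefore
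$$
\|p\|_{\mathbb T}\le CP^{m/2}\|W[p]\|_{-m}.
$$
Apply this to $p=T\big(\Psi_P-(1-\zeta^2)^m\varphi\big)$ and use $|T|\to1$ on $\mathbb T$. We find
$$
\limsup_{P}\|\Psi_P-(1-\zeta^2)^m\chi\|_{\mathbb T}\le C\eta,
$$
with $C$ independent of $\eta$. This proves (5.2).

*Step 3: counting sites.* By Lemma 2.2, $\Psi_P$ vanishes at each distinct $s_j$. It therefore has at least two zeros tending to the origin. The convergence in (5.2) is locally uniform in the unit disc, and by (4.2) the limit has at most a simple zero at the origin. This contradicts Hurwitz's theorem.

Hence there is only one site for all large $P$. Its top coefficient is nonzero by Lemma 2.2, which proves (a). Finally, $S(y,\dots,y)=\min\{y^2/4,P\}$, so (5.1) gives (b). ∎

**Corollary 5.2 (Every neuron takes part in the collision).** *Let $P\ge\max\{P_0,2\}$. Every minimizing sequence $v_n=\sum_jw_j^nG(\cdot-x_j^n)$ for the $H^m$ error has a subsequence along which the states converge strongly and, for some $y\in\mathbb R$,*
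$$
r_n:=\max_j|x_j^n-y|\to0,\qquad
\liminf_n\ r_n^{P-1}\sum_j|w_j^n|>0 .
$$

*Proof.* Along a subsequence, $X^n\to X\in[-\infty,\infty]^P$ and $v_n\rightharpoonup v\in V_X$. The state $v$ is optimal, so convergence of the error norms gives strong convergence.

Replacing any infinite entries of $X$ by arbitrary finite values produces an optimal configuration. Theorem 5.1(a) therefore forces $X=(y,\dots,y)$ with $y$ finite, and $\langle v,h_{P-1}(\cdot-y)\rangle\ne0$. On the other hand, (2.3) with $t=1$ gives
$$
|\langle v_n,h_{P-1}(\cdot-y)\rangle|\le Cr_n^{P-1}\sum_j|w_j^n| .\qquad∎
$$

**Remark 5.3 (Comparison with a linear method).** For odd $P$, the proof of Proposition 4.3 uses $c=0$. Along odd widths, the linear Hermite–Galerkin method centered at $b_1$ therefore has asymptotically the same error as the best network with $P$ free centers, including the constant.

## 6. Scope, limitations, and open directions

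- **Small widths.** We give no explicit value of $P_0$. For a single Gaussian and $m=0$, Theorem 3.2 covers every width. We do not know whether this is true for $m=1$.

- **Other targets.** If several components share the smallest variance, Theorem 3.2(a) still applies, but their leading contributions to (4.3) may cancel. The optimal number of sites is then open, as it is for the point load $f=\delta_0$.

- **Higher dimensions.** The descriptions of the best $L^2$ states and errors extend to targets $u(x_1)G(x_2)\cdots G(x_d)$. Indeed, orthogonal projection onto $L^2(\mathbb R)\otimes G\otimes\dots\otimes G$ fixes the target and maps each neuron to a multiple of one centered on the first axis. This argument does not cover radial narrow Gaussians.

- **Training.** Theorem 5.1 concerns global minimizers. For the $L^2$ loss, Theorem 3.2(c) also shows that a gradient-flow trajectory is unbounded once its error falls below $\delta_{2N-1,0}$, because a bounded trajectory accumulates at a critical point. We do not prove that training reaches total collapse.

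## 7. Conclusion

For the mixtures in Theorem 5.1, the narrowest component determines both the asymptotic error and the position of every optimal center. The Hermite construction, used in [12] to obtain an upper bound, describes the exact minimizer at all large widths. For this dense class of data, the coercivity gap involves every neuron of the network.

## Appendix A. Construction of the test functions

We prove Lemma 4.1. Constants $C$ may depend on the sequence and on $\psi$, but not on $P$.

### A.1. A polynomial with the prescribed zeros

Since $\tau<1$, we can fix $\sigma\in(0,1)$ and $0<\gamma<(1-\tau^2)/(4\tau)$ such that
$$
(1+s^2/\tau)e^{-s^2}\ge e^{2\gamma s^2}\qquad(|s|\le2\sigma).
\tag{A.1}
$$
For distant centers we use polynomial substitutes for Blaschke factors. For $0<a<1$ and an integer $D\ge1$, let
$$
Q(w)=\frac{1+a}{2(1+a^D)}\sum_{l<D}(aw)^l .
$$
On the closed unit disc, $|1-w|/|1-aw|\le2/(1+a)$, so $|(1-w)Q(w)|\le1$. As $a\to1$ and $a^D\to0$, the product $(1-w)Q(w)$ tends to $1$ uniformly on compact subsets of the open disc. For real $s$, put
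$$
Q_s(\zeta)=
\begin{cases}(\zeta-s)Q(s\zeta),&|s|\le1,\\(1-\zeta/s)Q(\zeta/s),&|s|>1.\end{cases}
$$
Then $Q_s(s)=0$, $\deg Q_s\le D$, and $|Q_s|\le1$ on $\mathbb T$. The quantity
$$
\Big|\frac{i\rho-s}{1-is\rho}\Big|^2=\frac{\tau+s^2}{1+\tau s^2}
$$
is strictly increasing in $s^2$ and equals $\tau$ at $s=0$. We may therefore fix $a$ and $D$, and decrease $\gamma$, so that
$$
|Q_s(i\rho)|\ge\rho e^\gamma\qquad(|s|\ge\sigma/2).
\tag{A.2}
$$
All these choices depend only on $t$ and can be made locally uniformly in $t$.

Call $j$ *inner* if $|x_j|\le2\sigma\sqrt P$, and *outer* otherwise. Let $\nu$ be the number of outer indices, let $2c$ be the mean of the inner centers, and put $\Sigma=\sum_{\rm inner}s_j^2$. Then
$$
\sum_{\rm inner}s_j=0,\qquad
\sum_{\rm inner}\frac{x_j^2}{4P}=\Sigma+\Big(1-\frac\nu P\Big)c^2,\qquad
\nu\le\frac{S(X)}{\sigma^2}.
$$
Consequently,
$$
S(X)\le\Sigma+c^2+\nu=O(\log P).
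$$
For large $P$, inner indices satisfy $|s_j|\le2\sigma$ and outer indices satisfy $|s_j|\ge\sigma/2$. Define
$$
T(\zeta)=e^{-\Sigma/2}\prod_{\rm inner}(\zeta-s_j)\prod_{\rm outer}Q_{s_j}(\zeta),
\qquad Y(\zeta)=\frac{T(\zeta)}{\zeta^P},
$$
$$
\Gamma_P=e^{(1-\tau^2)c^2/(4\tau)}|Y(i\rho)| .
$$
By (A.1) and (A.2), $|Y(i\rho)|\ge e^{\gamma(\Sigma+\nu)}$. Hence $\Gamma_P\ge e^{\gamma S(X)}$.

The inequality $1+x\le e^x$ and the centering give
$$
\prod_{\rm inner}|1-s_j/\zeta|^2\le e^{\Sigma/|\zeta|^2}.
$$
Also, $|Q_s(\zeta)|\le\max\{1,|\zeta|\}^D$. Using the maximum principle in $|\zeta|\le\rho/2$, we obtain
$$
|T|\le1\ \text{ on }\mathbb T,\qquad
|T(\zeta)|\le\max\{|\zeta|,\rho/2\}^P(3+|\zeta|)^{C\log P}\ \text{ on }\mathbb C.
\tag{A.3}
$$
In a fixed neighborhood of $i\rho$,
$$
\frac{Y'}{Y}=\sum_{\rm inner}\frac{s_j^2}{\zeta^2(\zeta-s_j)}
+\sum_{\rm outer}\Big(\frac{Q_{s_j}'}{Q_{s_j}}-\frac1\zeta\Big)=O(\log P).
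\tag{A.4}
$$
The first sum uses the centering, and the second is bounded by (A.2) and Cauchy's estimates.

If $S(X)\to0$, then eventually $\nu=0$, while $\Sigma\to0$ and $c\to0$. In this case $Y=\exp(O(\Sigma))$ on $|\zeta|\ge\rho$. This proves the last assertions of the lemma.

### A.2. Pairing with the target

Apply (2.6) to the first component. Write the expectation as an integral on $\operatorname{Re}z=-\beta$, and move the line to $z=-\beta/2+iy$. Conjugation symmetry gives
$$
\langle W[T\psi],G_t(\cdot+2c)\rangle
=\frac{2\kappa e^{-(1+\tau)c^2/2}}{\sqrt{2\pi\tau P!}}
\operatorname{Re}\int_0^\infty z^Pe^{(z+\beta)^2/(2\tau)}(Y\psi)(z/\sqrt P)\,dy .
\tag{A.5}
$$
On this line,
$$
z^Pe^{(z+\beta)^2/(2\tau)}=e^{\beta^2/(4\tau)}|z|^Pe^{-|z|^2/(2\tau)}e^{i\vartheta(y)},
\qquad
\vartheta'(y)=\frac\beta2\Big(\frac1\tau-\frac P{|z|^2}\Big).
$$

Consider the window $|y-\rho\sqrt P|\le P^{1/10}$, and recall that $\beta=O(\sqrt{\log P})$. The phase $\vartheta$ varies there by $o(1)$. By (A.4), $Y(z/\sqrt P)=(1+o(1))Y(i\rho)$ uniformly. Taylor's formula gives
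$$
|z|^Pe^{-|z|^2/(2\tau)}=(\tau P/e)^{P/2}\,e^{-(y-\rho\sqrt P)^2/\tau+o(1)}.
$$
The window therefore contributes
$$
e^{\beta^2/(4\tau)}(\tau P/e)^{P/2}\sqrt{\pi\tau}\;
e^{i\vartheta(\rho\sqrt P)}\,Y(i\rho)\big(\psi(i\rho)+o(1)\big)
\tag{A.6}
$$
to the integral.

We estimate the remaining part relative to $e^{\beta^2/(4\tau)}(\tau P/e)^{P/2}$. Where $|z|\ge\rho\sqrt P/2$, use (A.3) and
$$
|z|^Pe^{-|z|^2/(2\tau)}\le(\tau P/e)^{P/2}e^{-(|z|-\rho\sqrt P)^2/(2\tau)} .
$$
The relative contribution outside the window is $O(e^{-P^{1/5}/C})$. Where $|z|\le\rho\sqrt P/2$, (A.3) bounds it by $P^C(\sqrt e/2)^P$. Both are negligible because $|Y(i\rho)|\ge1$.

Insert (A.6) into (A.5), use Stirling's formula, and pass to a subsequence on which the argument of $e^{i\vartheta(\rho\sqrt P)}Y(i\rho)$ converges to some $\theta$. This gives (4.3) for the first component.

For another component, (2.6) evaluates $\mathcal BW[T\psi]$ at $z=O(\sqrt{\log P})+i\rho_iZ$, where $\rho_i<\rho$. Fix $\rho'\in(\rho_i,\rho)$. For large $P$, either $|z|\le\rho\sqrt P/2$ or $|z|\le\rho'|Z|$. By (A.3) and $\mathbb E|Z|^n\le\sqrt{n!}$, the pairing is at most
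$$
e^{O(\log^2P)}\big((\rho\sqrt e/2)^P+(\rho')^P\big)=o(\varepsilon_P).
$$
Since $\Gamma_P\ge1$, this completes the proof of (4.3).

### A.3. Negative Sobolev norms

We have $\deg T\le P+O(\log P)$. By (A.3) and Cauchy's estimate on $|\zeta|=\rho/2$, the coefficient of $\zeta^{P-l}$ in $T$ is at most $P^C2^{-l}$ in absolute value. Also,
$$
\omega_{P-l}=\frac{P^l}{\binom Pl\,l!}\le e^l .
$$
Let $T^{[j]}=(\zeta\partial_\zeta-P)^jT$, with $j$ fixed. Since $e<4$, the coefficients of $T^{[j]}$ with index below $P-P^{1/4}$ contribute less than any negative power of $P$ to $\|W[T^{[j]}\psi]\|_0$. For all the other indices that occur, $n-P=O(P^{1/4})$ and $\omega_n=1+o(1)$. Together with $|T|\le1$ on $\mathbb T$, this gives
$$
\|W[T\psi]\|_0\le\|\psi\|_{\mathbb T}+o(1),\qquad
\|W[T^{[j]}\psi]\|_0=O(P^{j/4}).
$$

We prove (4.4) by induction on $m$, together with the bound
$$
\|W[T^{[j]}\psi]\|_{-m}=O(P^{j/4-m/2})
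\qquad\text{for all }j\ge0,\text{ whenever }(1-\zeta^2)^{2m}\mid\psi .
\tag{A.7}
$$
The case $m=0$ has just been established. For $m\ge1$, write $\psi=(1-\zeta^2)\psi_1$. Since $\mathcal B$ turns $2\partial$ into $\partial_z-z$,
$$
W[T^{[j]}\psi]=\frac2{\sqrt P}\,\partial W[T^{[j]}\zeta\psi_1]
-\frac1P\,W\big[T^{[j+1]}\psi_1+T^{[j]}(\zeta\psi_1)'\big].
$$
Each of $\zeta\psi_1$, $\psi_1$, and $(\zeta\psi_1)'$ is divisible by $(1-\zeta^2)^{2m-2}$. Both $\partial$ and the identity are contractions from $H^{-(m-1)}$ to $H^{-m}$.

By induction, the first term is $O(P^{j/4-m/2})$ and the second is $O(P^{j/4-m/2-1/4})$ in $H^{-m}$. This proves (A.7). For $j=0$, the second term is negligible, and the first gives (4.4) because
$$
\big\|\zeta\psi_1/(1-\zeta^2)^{m-1}\big\|_{\mathbb T}=\big\|\psi/(1-\zeta^2)^m\big\|_{\mathbb T}.\qquad∎
$$
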